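# Fair Client-Task Allocation in Multiple-Model Federated Learning Has a Sharp Threshold at α = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-model federated learning (MMFL), the FedFairMMFL algorithm of Siew et al. sends each client to a task with probability proportional to the $(\alpha-1)$-th power of that task's loss. When clients are recruited for different subsets of tasks, the current losses decide whose data each task sees, and this changes the losses in turn. We ask how much harm this feedback can do. For smooth, strongly convex losses and $\alpha<2$, we bound the long-run ratio of loss to optimal loss independently of the size of the system. For $\alpha>2$, the worst-case ratio is $\Theta(m)$, where $m$ is the number of tasks per client, even if all tasks have the same optimal loss. For least-squares tasks whose clients share a Hessian, we find the exact worst-case ratio. Finally, for every $\alpha>1$, with two tasks per client and decaying learning rates, the losses can follow any prescribed dynamical system on a box. Uniform allocation converges to the optimum on every instance we consider.

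## I. Introduction

In MMFL, one population of clients trains several unrelated models, and each client works on one model per round [1], [2]. Siew et al. [1] propose a two-stage pipeline to make the outcome fair across tasks. An auction first recruits clients for each task. FedFairMMFL then allocates the clients in each round, favoring tasks with high loss. A parameter $\alpha\ge1$ sets the strength of this preference. The value $\alpha=1$ gives uniform allocation, and the default in the experiments of [1] is $\alpha=3$.

If all clients accept all tasks, a given task samples all clients at the same rate. After an auction, this need not hold. A client that also accepted a high-loss task is rarely available, while one whose other tasks are doing well is often available. This raises the question we study: **when clients have committed to different tasks, where does fair allocation lead, and which values of $\alpha$ are safe?**

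### A. Research Challenges in MMFL with Recruited Clients

The first challenge is that **the sampling bias is generated by the algorithm**. Bias raises losses, and higher losses can increase the bias. The post-auction convergence bound of [1] contains a non-vanishing selection-skew term, but does not determine how large the skew becomes.

The second is that **the iterates need not converge**, as we will show. It is therefore not enough to analyze fixed points.

### B. Our Contributions

After reviewing related work in Section II and giving the model in Section III, we make the following contributions.

- We **bound the long-run loss** almost surely, for any number of clients and local SGD steps (Section IV). For $\alpha<2$, the bound does not depend on the numbers of tasks, clients or commitments.
- We give **matching lower bounds** (Section V). For least-squares tasks with equal optimal losses, convergence to the optimum is guaranteed if and only if $\alpha\le2$. At $\alpha=3$, once optimal losses may differ by a factor above $3\sqrt3/4\approx1.3$, the worst task can end arbitrarily far above its optimal loss from *every* initialization.
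- We show that **the losses can follow arbitrary dynamics** for every $\alpha>1$, even when all models are scalar and all losses are quadratic (Section VI).

Section VII discusses remedies and open directions.

## II. Related Work

In **multi-model FL**, Bhuyan et al. [2] analyze allocations that ignore the losses. Zhang et al. [3] allow clients to hold data for different models, and avoid bias by inverse-probability aggregation. We keep the averaging rule of [1], under which the feedback is present.

**Biased participation** is well studied for a single model. Cho et al. [4] bound the error through the selection skew. Rodio et al. [5] and Wang and Ji [6] show that unequal participation leads to a reweighted objective, and our $\chi^2$ estimate of the bias follows the idea of [5]. Recent work treats non-stationary availability [7] and enrollment bias [8]. These analyses take the participation process, or a bound on its skew, as given. Here the skew is an unknown that must be solved for together with the losses.

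**Feedback between models and their data** appears in user retention [9] and performative prediction [10], where several learners can produce chaos [11]. Dean et al. [12] study users who move toward low-loss learners, so that total risk decreases. Fair allocation moves clients in the opposite direction. Charles and Rush [13] exhibit closed orbits for federated averaging with non-convex losses. Arbitrary dynamics are known to arise in competing species [14], recurrent networks [15] and learning in games [16]. We borrow the use of auxiliary variables from this literature.

## III. Fair Allocation of Recruited Clients

**MMFL framework:** Client $k$ commits to a set $A_k$ of $m\ge2$ tasks. Task $s$ has a nonempty set $\mathcal K_s$ of committed clients, and global loss
$$f_s(w)=\frac1{|\mathcal K_s|}\sum_{k\in\mathcal K_s}F_{k,s}(w),$$
with minimizer $w_s^*$ and minimum $f_s^*$. All clients are active and have equal dataset sizes. Since they also have equally many commitments, uniform allocation is unbiased. Any bias is therefore caused by the fairness rule.

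**FedFairMMFL training:** Put $\beta=\alpha-1$. In round $t$, each client $k$ is independently sent to task $s\in A_k$ with probability
$$q_{k,s}=\frac{y_s}{Z_k},\qquad y_s=f_s(w_s^t)^\beta,\qquad Z_k=\sum_{s'\in A_k}y_{s'}.\tag{1}$$
The rule in [1] is written for clients that accept every task. Equation (1) is our reading of it after recruitment: it is the same distribution, conditioned on $A_k$. Section VII considers alternatives.

Let $Sel_s$ be the set of clients sent to $s$. Each runs $\tau$ SGD steps from $w_s^t$ with learning rate $\eta_t=1/(\mu(t+\gamma))$, and the server averages the results. If $Sel_s$ is empty, the model is unchanged. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Assumption 1:** *Each $F_{k,s}$ is nonnegative, $L$-smooth and $\mu$-strongly convex, and each $f_s^*>0$.* We put $\kappa=L/\mu$.

**Assumption 2:** *Stochastic gradients are unbiased and have bounded variance.*

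**Instance parameters:** As in [1], let
$$\Gamma_s=f_s^*-\frac1{|\mathcal K_s|}\sum_{k\in\mathcal K_s}\min F_{k,s}\ \le\ f_s^*.$$
The *spread* $\rho$ is an upper bound on $\max_s f_s^*/\min_sf_s^*$. The *heterogeneity* $h>0$ is an upper bound on $\kappa^2\max_s\Gamma_s/f_s^*$.

A *least-squares instance* has quadratic losses whose Hessian depends on the task but not on the client. For these instances we drop the factor $\kappa^2$ from the definition of $h$, so we may take $h\le1$.

**Performance measure:** The *inflation* of a run is
$$X=\limsup_{t\to\infty}\ \max_s\frac{f_s(w_s^t)}{f_s^*}.$$
Thus $X=1$ exactly when every model converges to its optimum. Also, $X$ bounds the long-run value of the max-min fairness ratio $\max_sf_s(w_s^t)/\max_sf_s^*$.

## IV. Convergence Guarantees

Our bounds use the functions
$$\psi(R)=\frac{(R-1)^2}{4R},\qquad \Phi(x)=1+h\,\psi\big((\rho x)^\beta\big),\qquad R,x\ge1.$$
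The map $\Phi$ describes one pass around the feedback loop. Inflation $x$ permits sampling weights that differ by a factor $(\rho x)^\beta$, and these permit inflation $\Phi(x)$.

### A. Effective Client Weights

Fix a task $s$ and a round. The expected aggregation weight of client $k\in\mathcal K_s$ is $a_k=\mathbb E_t[\mathbf 1\{k\in Sel_s\}/|Sel_s|]$, with $0/0=0$. The sum $P=\sum_ka_k$ is the probability that $Sel_s\ne\emptyset$. Put $\bar a_k=a_k/P$.

**Lemma 1 (Weight Ratios).** *Let $y_{\max}$ and $y_{\min}$ be the extreme values of $y$ over all tasks. For $k,k'\in\mathcal K_s$:*

1. *$a_k/a_{k'}\le y_{\max}/y_{\min}$;*
2. *$a_k/a_{k'}\le 2m\,y_{\max}/y_s$;*
3. *if $Z_{k'}\ge Z_k$, then $a_k/a_{k'}\ge Z_{k'}/Z_k$.*

*Proof.* Let $k\ne k'$, and let $N$ count the members of $Sel_s$ other than $k,k'$. Put
$$E_1=\mathbb E_t\frac1{1+N},\qquad E_2=\mathbb E_t\frac1{(1+N)(2+N)},\qquad \upsilon=\frac{E_2}{E_1}\le\frac12.$$
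Conditioning on whether $k'$ is selected gives $a_k=q_{k,s}(E_1-q_{k',s}E_2)$. Therefore
$$\frac{a_k}{a_{k'}}=\frac{1/q_{k',s}-\upsilon}{1/q_{k,s}-\upsilon}=\frac{Z_{k'}-\upsilon y_s}{Z_k-\upsilon y_s}.\tag{2}$$
This gives part 3. The last numerator and denominator each equal $(1-\upsilon)y_s$ plus $m-1$ other values of $y$. This gives parts 1 and 2. ∎

Next we relate the long-run error to the weights, without assuming that they converge.

**Lemma 2 (Long-Run Error).** *Fix a task $s$ and a point $v$. Put $e^t=w_s^t-v$ and $b^t=\sum_k\bar a_k^t\nabla F_{k,s}(v)$. Almost surely, all iterates are bounded and*
$$\limsup_t\|e^t\|\le\limsup_t\min\{\|e^t\|,\|b^t\|/\mu\}.$$
*In a least-squares instance, take coordinates in an orthonormal eigenbasis of the Hessian, with eigenvalues $\lambda_j$. Then also $\limsup_t|e_j^t|\le\limsup_t|b_j^t|/\lambda_j$ almost surely.*

*Proof.* We use the Robbins–Siegmund theorem [17]. If nonnegative adapted sequences satisfy
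$$\mathbb E_tU_{t+1}\le(1+\epsilon_t)U_t+\epsilon_t'-D_t,$$
then $U_t$ converges and $\sum_tD_t<\infty$, almost surely on the event $\sum_t(\epsilon_t+\epsilon'_t)<\infty$.

Below, $C$ denotes constants independent of $t$. By smoothness, Assumption 2 and induction over the $\tau$ local steps, each local iterate has mean squared distance at most $C\eta_t^2(1+\|e^t\|^2)$ from $w_s^t$. Hence $\Delta=w_s^{t+1}-w_s^t$ satisfies
$$\mathbb E_t\|\Delta\|^2\le C\eta_t^2(1+\|e^t\|^2),$$
$$\mathbb E_t\Delta=-\eta_t\tau P_t\sum_k\bar a_k^t\nabla F_{k,s}(w_s^t)+O\big(\eta_t^2(1+\|e^t\|)\big).$$
By strong convexity, the inner product of the last sum with $e^t$ is at least $\|e^t\|(\mu\|e^t\|-\|b^t\|)$.

For $r\ge0$, let $U_t=(\|e^t\|-r)_+^2$. This is the squared distance to a ball, so its gradient is 2-Lipschitz. It follows that
$$\mathbb E_tU_{t+1}\le U_t-2\eta_t\tau\mu P_tU_t+2\eta_t\tau(\|e^t\|-r)_+(\|b^t\|-\mu r)_++C\eta_t^2(1+U_t).\tag{3}$$

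For $r=\max_k\|\nabla F_{k,s}(v)\|/\mu$, the third term vanishes, so $U_t$ converges. Thus the iterates of every task are bounded. The losses are then bounded above and away from zero, so $\inf_tP_t>0$.

Now take any rational $r>0$. On the event $\limsup_t\min\{\|e^t\|,\|b^t\|/\mu\}<r$, the third term of (3) is eventually zero. Then $U_t$ converges and $\sum_t\eta_tU_t<\infty$. Since $\sum_t\eta_t=\infty$, we get $U_t\to0$. This proves the first inequality.

For least squares, the $j$-th coordinate of the weighted gradient is exactly $\lambda_je^t_j+b^t_j$. Repeat the argument with $U_t=(|e^t_j|-r)_+^2$. The error terms $C\eta_t^2(1+\|e^t\|^2)$ are summable because the iterates are bounded. ∎

### B. Bounding the Inflation

**Theorem 3 (Inflation Bound).** *From every initialization, almost surely $X$ is finite,*
$$X\le\Phi(X),\qquad\text{and}\qquad X\le1+\tfrac12\rho\kappa^2\max\{\rho,\kappa\}^\beta\,m.$$

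*Proof.* Finiteness follows from Lemma 2. Fix $s$, put $n=|\mathcal K_s|$, and take $v=w_s^*$.

Suppose the weights in some round differ by a factor of at most $R$. The numbers $z_k=n\bar a_k$ have mean 1 and lie in an interval $[c,Rc]$. Averaging $(z_k-c)(Rc-z_k)\ge0$ bounds their variance by $(Rc-1)(1-c)\le\psi(R)$. This is Kantorovich's inequality.

The vectors $g_k=\nabla F_{k,s}(w_s^*)$ sum to zero, so $b=\frac1n\sum_k(z_k-1)g_k$. Smoothness gives $\|g_k\|^2\le2L(F_{k,s}(w_s^*)-\min F_{k,s})$. By Cauchy–Schwarz,
$$\|b\|^2\le\psi(R)\,\frac1n\sum_k\|g_k\|^2\le2L\Gamma_s\,\psi(R).\tag{4}$$

By Lemma 1(1), the weight ratio has upper limit at most $(\rho X)^\beta$. Since $f_s-f_s^*\le L\|e\|^2/2$, Lemma 2 and (4) give
$$\limsup_t f_s(w_s^t)-f_s^*\le\kappa^2\Gamma_s\,\psi\big((\rho X)^\beta\big).$$
For least squares, apply the first inequality of (4) in each coordinate, and use
$$f_s-f_s^*=\frac12\sum_j\lambda_je_j^2,\qquad \Gamma_s=\frac1{2n}\sum_{k,j}\frac{g_{k,j}^2}{\lambda_j}.$$
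This gives the same bound without $\kappa^2$. In both cases $X\le\Phi(X)$.

For the second bound, let $s$ attain $E=\max_s\limsup_t\|w_s^t-w_s^*\|$. By Lemma 2, there is a subsequence along which both $\|e^t\|$ and $\|b^t\|/\mu$ have lower limit at least $E$. Along it, every task $s'$ satisfies
$$\limsup\frac{f_{s'}}{f_s}\le\frac{f_{s'}^*+LE^2/2}{f_s^*+\mu E^2/2}\le\max\{\rho,\kappa\}.$$
Put $R=2m\max\{\rho,\kappa\}^\beta$. Lemma 1(2), (4) and $\psi(R)\le R/4$ give $\mu^2E^2\le L\Gamma_sR/2$. So the long-run excess loss of any task $s'$ is at most
$$LE^2/2\le\kappa^2\Gamma_sR/4\le\kappa^2\rho f_{s'}^*R/4.\qquad∎$$

Define the largest and smallest fixed points of the loop, either of which may be infinite:
$$x^+=\sup\{x\ge1:\ x\le\Phi(x)\},\qquad x^-=\inf\{x\ge1:\ \Phi(x)\le x\}.$$
They depend only on $\alpha$, $\rho$ and $h$.

**Corollary 4 (Safe Values of α).** *Almost surely $X\le x^+$. This bound is finite if $\alpha<2$, or if $\alpha=2$ and $h\rho<4$. All models converge to their optima almost surely in each of the following cases:*

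- *$\alpha=1$;*
- *$\rho=1$, $\alpha\le2$ and $h(\alpha-1)^2\le4$.*

*Proof.* For $\beta>0$, we have $\Phi(x)\sim h(\rho x)^\beta/4$ as $x\to\infty$, which gives finiteness. For $\beta=0$, we have $\Phi\equiv1$. In the last case, convexity of $\sinh$ gives, for $x>1$,
$$h\psi(x^\beta)=h\sinh^2\!\big(\tfrac\beta2\log x\big)\le h\beta^2\psi(x)\le\frac{(x-1)^2}{x}<x-1.$$
Hence $x^+=1$. ∎

## V. Tightness of the Guarantees

All our constructions are *scalar instances*. These have $w_s\in\mathbb R$, exact gradients, $\tau=1$, and
$$F_{k,s}(w)=\tfrac12(w-\theta_{k,s})^2+c_{k,s},\qquad c_{k,s}\ge0.$$
The expected update of task $s$ is then $\eta_t$ times the *drift* $\sum_ka_k(\theta_{k,s}-w_s)$.

### A. Tracking the Drift

We need a standard form of the ODE method [18]. Let $T_t=\sum_{j<t}\eta_j$. Call a compact set $\Omega$ *trapping* for a vector field $G$ if every solution of $\dot v=G(v)$ started in $\Omega$ lies in its interior at all positive times. A box is trapping if $G$ points strictly inward on every face.

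**Lemma 5 (Tracking).** *Let $\Omega$ be trapping for $G$, and let $G$ be smooth near a compact neighborhood $\Omega'$ of $\Omega$. The following holds for all small enough $\delta>0$ and every constant $C$. Suppose $v_0\in\Omega$ and, whenever $v_t\in\Omega'$,*
$$\|v_{t+1}-v_t\|\le C\eta_t,\qquad\|\mathbb E_t[v_{t+1}-v_t]-\eta_tG(v_t)\|\le\delta\eta_t.$$
*Then, with probability tending to 1 as $\gamma\to\infty$, the process never leaves $\Omega'$, and for all $t\le t'$,*
$$\Big\|v_{t'}-v_t-\sum_{j=t}^{t'-1}\eta_jG(v_j)\Big\|\le\delta(1+T_{t'}-T_t).\tag{5}$$

*Proof.* Stop the process when it first leaves $\Omega'$. Its centered increments form a martingale of total variance at most $C^2\sum_t\eta_t^2$, which tends to 0 as $\gamma\to\infty$. By Doob's inequality, with probability tending to 1 this martingale never exceeds $\delta/2$ in norm. On that event, (5) holds up to and including the stopping round.

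Suppose $v_t\in\Omega$. By (5) and Gronwall's inequality, the process stays within $O(\delta+\eta_0)$ of the solution started at $v_t$, until it stops or $T$ advances by 2. The implied constant depends only on $G$ and $\Omega'$. The solution stays in $\Omega$, so for small $\delta$ and $\eta_0$ the process does not stop in this window.

The points reached from $\Omega$ at times in $[1,2]$ form a compact subset of its interior. So the process is in $\Omega$ again at the first round $t'$ with $T_{t'}\ge T_t+1$. Repeating this argument proves the lemma. ∎

### B. Worst-Case Instances

**Theorem 6 (Lower Bounds).** *Let $\alpha>1$, $\rho\ge1$ and $0<h\le1$.*

*(a) For each $x<x^-$, there is a scalar instance with spread $\rho$ and heterogeneity $h$ such that, from every initialization, almost surely*
$$\liminf_t\max_sf_s(w_s^t)\ge x\max_sf_s^*.$$

*(b) Let $\alpha>2$ and let $m$ be large enough. There is a scalar instance with heterogeneity $h$ and $2m-1$ tasks, all with $f_s^*=1$, and an initialization with the following property. With probability tending to 1 as $\gamma\to\infty$, there are $m$ tasks whose loss is at least $hm/(36\cdot10^\beta)$ in every round.*

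*Proof.* Both parts use the same building block.

There are $m-1$ *easy* tasks, on which every client has loss $1+w^2/2$. The other tasks are *hard*, and for them we write $w=\sqrt{2h\rho}\,u$. A hard task $s$ with parameters $(N,R)$, where $R>1$, has three kinds of clients:

- $N$ *private* clients, committed to $s$ and the easy tasks, with label $\ell=\sqrt R$;
- $NR$ *shared* clients, committed to $s$ and a specified set of $m-1$ other hard tasks, with label $\ell=-1/\sqrt R$;
- possibly some *guests*, meaning any other clients committed to $s$, with label $\ell=0$.

On task $s$, private and shared clients have loss $h\rho(u-\ell)^2+(1-h)\rho$. Guests have loss $\rho(1+hu^2)$. The labels of non-guests have mean 0 and second moment 1. Therefore
$$f_s=\rho(1+hu^2),\qquad f_s^*=\rho,\qquad\Gamma_s\le h\rho.$$

Suppose $Z_{\rm shared}/Z_{\rm private}\ge R$. By Lemma 1(3), a private client has $R'\ge R$ times the weight of a shared client. The weighted mean label of the non-guests is then
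$$\frac{\sqrt R\,(R'-1)}{R'+R}\in\big[\sqrt{\psi(R)},\ \sqrt R\big).\tag{6}$$

*Part (a).* We may assume $x>1$. Since $\Phi(z)-z$ has a positive minimum on $[1,x]$, there is a sequence $1=x_0<\dots<x_J=x$ with $x_j<\Phi(x_{j-1})$. Choose rationals $R_j$ and $\varepsilon\in(0,1)$ such that
$$1<R_j<(\rho x_{j-1})^\beta,\qquad 1+h(1-\varepsilon)^2\psi(R_j)>x_j.$$
Put $\bar u=1+\max_j\sqrt{R_j}$ and $Y=(\rho(1+h\bar u^2))^\beta$. Take $m$ so large that, for all $j$,
$$(m-1)(\rho x_{j-1})^\beta>R_j(Y+m-1).\tag{7}$$

Create layers $0,\dots,J$, each with $m-1$ hard tasks. A task in layer $j\ge1$ has parameters $(N_j,R_j)$, and its shared clients commit to layer $j-1$. Tasks in layer 0 have only guests. Choose $N_J,\dots,N_1$ in this order so that each $N_jR_j$ is an integer and
$$Y(m-1)N_{j+1}R_{j+1}\le\varepsilon N_j\qquad(1\le j<J).$$

Apply Lemma 2 with $v=0$. Almost surely the easy losses tend to 1, and eventually every hard task has $|u|<\bar u$. Thus all values $y_s$ eventually lie in $[1,Y]$. By Lemma 1(1), the guests of a task in layer $j\ge1$ then have total normalized weight at most $\varepsilon$.

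We show by induction that all losses in layer $j$ are eventually at least $\rho x_j$. This holds for $j=0$. Suppose it holds for layer $j-1$. By (7), each task in layer $j$ eventually has $Z_{\rm shared}/Z_{\rm private}\ge R_j$. By (6), its weighted mean label is eventually at least $(1-\varepsilon)\sqrt{\psi(R_j)}$.

Now apply Lemma 2 with $v$ at the point $u=\bar u$. It gives
$$\limsup_t(\bar u-u^t)\le\bar u-(1-\varepsilon)\sqrt{\psi(R_j)}.$$
So the loss eventually exceeds $\rho x_j$. The case $j=J$ proves (a).

*Part (b).* Take $\rho=1$, $x=hm/(18\cdot10^\beta)$ and $R=\lceil8x/h\rceil$. Use $m$ hard tasks with parameters $(1,R)$. They all have the same $R$ shared clients, and no guests. Start the easy tasks at 0, where they remain.

Since $\beta>1$, for large $m$ we have $x>1$ and $x^\beta\ge18x/h$. Put $u_0=\sqrt{(x-1)/h}$. Then
$$R\le9x/h,\qquad1+hR\le10x,\qquad\psi(R)\ge(R-2)/4>u_0^2.$$
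On the box $\Omega=[u_0,\sqrt R]^m$, all hard losses lie in $[x,10x]$. Hence
$$\frac{Z_{\rm shared}}{Z_{\rm private}}\ge\frac{mx^\beta}{(10x)^\beta+m}\ge\min\Big\{\frac m{2\cdot10^\beta},\frac{x^\beta}2\Big\}\ge R.$$
By (6), each weighted mean label lies strictly between $u_0$ and $\sqrt R$. So the drift, which is smooth, points strictly into $\Omega$. Start in $\Omega$ and apply Lemma 5, with a neighborhood $\Omega'$ on which all hard losses are at least $x/2$. ∎

Combining the two sides gives the exact answer for least squares.

**Corollary 7 (Exact Worst Case).** *Consider all least-squares instances with spread $\rho$ and heterogeneity $h\le1$, with any $m$, initialization and $\gamma$. The smallest almost-sure bound on $X$ is exactly $x^+$. The same holds for the long-run max-min fairness ratio. In particular, when $\rho=1$, convergence to the optimum is guaranteed if and only if $\alpha\le2$.*

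*Proof.* Corollary 4 gives the upper bound and settles $\alpha=1$. For $\alpha>2$, we have $x^+=\infty$, and Theorem 6(b) applies. For $0<\beta\le1$, put $R=(\rho x)^\beta$. Then
$$\frac{\Phi(x)}x=\rho^\beta x^{\beta-1}\Big(\frac h4+\frac{1-h/2}{R}+\frac h{4R^2}\Big)$$
is strictly decreasing in $x$. Thus $x^-=x^+$, and Theorem 6(a) applies. ∎

We evaluate the bounds at $h=1$, which covers all least-squares instances.

*The case $\alpha=2$:* The equation $x=\Phi(x)$ becomes $2\sqrt\rho\,x=\rho x+1$. The worst-case inflation is therefore
$$\frac1{2\sqrt\rho-\rho}\quad\text{for }\rho<4,$$
and it is infinite for $\rho\ge4$.

*The case $\alpha=3$:* Write $x=\sec^2\phi$ with $0\le\phi<\pi/2$. Then $\Phi(x)>x$ is equivalent to $\rho>\cos\phi\,(1+\sin\phi)$. The right side has maximum $3\sqrt3/4$. For larger $\rho$ we have $x^-=\infty$, so Theorem 6(a) gives arbitrarily large inflation, even if training starts at the optimum.

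## VI. Dynamics of the Task Losses

The preceding results bound the losses. We now show that their motion can be arbitrary.

**Theorem 8 (Arbitrary Loss Dynamics).** *Let $\alpha>1$. Let $V$ be a Lipschitz vector field on $\mathbb R^d$ with flow $\varphi$, pointing strictly inward on each face of a compact box $Q\subset(0,\infty)^d$. For all $\varepsilon,\Lambda>0$, there is a scalar instance with $m=2$ and the following property.*

*Let $\mathbf f^t$ be the vector of losses of the first $d$ tasks. For each $z\in Q$, some initialization has $\|\mathbf f^0-z\|\le\varepsilon$ and, with probability tending to 1 as $\gamma\to\infty$,*
$$\|\mathbf f^{t'}-\varphi_{T_{t'}-T_t}(\mathbf f^t)\|\le\varepsilon\qquad\text{for all }t\le t'\text{ with }T_{t'}-T_t\le\Lambda.$$

We first identify a class of drifts that the algorithm can produce. Put $y(w)=(w^2/2)^\beta$.

**Lemma 9 (Realizable Drifts).** *Let $\Omega'\subset(0,\infty)^D$ be compact, and let*
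$$G_s(w)=g_s(w_s)+\sum_{s'\ne s}\frac{M_{ss'}}{y(w_s)+y(w_{s'})},\tag{8}$$
*where the $g_s$ are continuous and the $M_{ss'}$ are real. For each $\delta>0$, there is a scalar instance with $m=2$ that consists of $D$ core tasks and some tasks initialized so that they never move. On $\Omega'$, the drift of the core tasks is within $\delta$ of $G$, and $|f_s-w_s^2/2|\le\delta$.*

*Proof.* The functions $y\mapsto1/(y+c)$, $c>0$, span a dense subspace of the continuous functions on any compact subset of $(0,\infty)$. Indeed, differentiating in $c$ shows that their closed span contains all $(y+1)^{-j}$ with $j\ge1$, and Stone–Weierstrass applies. So we can choose $c_1,\dots,c_J>0$ and coefficients $M_{sj}$ such that
$$\sum_{j=1}^J\frac{M_{sj}}{y(w_s)+c_j}$$
approximates $w_s+g_s(w_s)$ on $\Omega'$ as closely as we wish, for every $s$.

A *frozen* task has the same loss $c+w^2/2$ at all its clients and starts at 0. Add $J$ frozen tasks whose values of $y$ are $c_1,\dots,c_J$. For a large integer $n$, add one more frozen task, called $\infty$, with $y_\infty=n^2$. Create the following clients.

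- For each pair $\{s,s'\}$ with $s$ a core task and $s'\ne\infty$, create one client with $\theta_{k,s}=nM_{ss'}$. If $s'$ is also a core task, set $\theta_{k,s'}=nM_{s's}$.
- For each core task $s$, create $n^3$ clients committed to $\{s,\infty\}$, with $\theta_{k,s}=0$.

Set $c_{k,s}=1/n$ on core tasks. All limits below are as $n\to\infty$, uniformly on $\Omega'$. The second kind of client dominates the average, so $f_s=w_s^2/2+O(1/n)$.

The number $N$ of clients of the second kind sent to $s$ is binomial, with mean $\bar N=n^3y_s/(y_s+n^2)\sim ny_s$. At most $D+J$ other clients are sent to $s$. For a client $k$ of the first kind, Jensen's inequality and the binomial bound $\mathbb E[1/(1+N)]\le1/\bar N$ give
$$\frac{q_{k,s}}{1+\bar N+D+J}\le a_k\le\frac{q_{k,s}}{\bar N}.$$
Since $q_{k,s}=y_s/(y_s+y_{s'})$, we get $a_k\theta_{k,s}=M_{ss'}/(y_s+y_{s'})+o(1)$. Also $P\to1$. The drift of task $s$ therefore tends to
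$$-w_s+\sum_{j=1}^J\frac{M_{sj}}{y(w_s)+c_j}+\sum_{\text{core }s'\ne s}\frac{M_{ss'}}{y(w_s)+y(w_{s'})}.\qquad∎$$

*Proof of Theorem 8.* We build a field of the form (8) in which fast auxiliary tasks compute the nonlinear terms of $V$.

*Step 1: approximating the field.* In the coordinates $w_i=\sqrt{2f_i}$, the field $V$ becomes a field $\tilde V$, and $Q$ becomes a box $W$. Fix a slightly larger box $W'\subset(0,\infty)^d$ on whose faces $\tilde V$ still points inward. Take $\delta>0$ such that every inward component of $\tilde V$ on the faces of $W$ exceeds $2\delta$.

Put $\zeta_i=1/(1+y(w_i))$. Since $\beta>0$, the map $w\mapsto\zeta$ is injective. By Stone–Weierstrass, there are finitely many vectors $p_j\in\mathbb R^d$ and coefficients $B_{ij}$ with
$$\Big|\zeta_i^2\sum_jB_{ij}e^{p_j\cdot\zeta}-\tilde V_i(w)\Big|\le\delta\quad\text{on }W',\text{ for all }i.\tag{9}$$

*Step 2: auxiliary tasks.* Add a task with model $v_j>0$ for each $j$. For parameters $\nu,\lambda>0$, put $u_j=(y(v_j)-1)/\nu$ and define
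$$G_i=\sum_j\frac{B_{ij}}\nu\Big[\frac1{y(w_i)+1}-\frac1{y(w_i)+y(v_j)}\Big],$$
$$G_{d+j}=\lambda\Big[\sum_i\frac{p_{j,i}}{y(w_i)+y(v_j)}-\log u_j\Big].$$
This field has the form (8), and it is smooth where all $u_j>0$. On that region, $w$ and $\xi_j=\log u_j-p_j\cdot\zeta$ are smooth coordinates. For $\omega>0$, let
$$\Omega=\{w\in W,\ |\xi_j|\le\omega\ \forall j\},\qquad\Omega'=\{w\in W',\ |\xi_j|\le2\omega\ \forall j\}.$$
On $\Omega'$, each $u_j=e^{p_j\cdot\zeta+\xi_j}$ is bounded independently of $\nu$. Hence
$$G_i=\zeta_i^2\sum_jB_{ij}e^{p_j\cdot\zeta+\xi_j}+O(\nu),\qquad G_{d+j}=\lambda\big(-\xi_j+O(\nu)\big).$$
Using (9), choose $\omega$ and then $\nu$ so small that $|G_i-\tilde V_i|\le2\delta$ on $\Omega'$ and the last $O(\nu)$ term is at most $\omega/2$. Then $G$ points inward on the faces of $\Omega$ with $w\in\partial W$.

Next, $\dot\xi_j$ equals $(\partial\xi_j/\partial v_j)G_{d+j}$ plus a term independent of $\lambda$, and $\partial\xi_j/\partial v_j>0$. For large $\lambda$, the field therefore also points inward on the faces $|\xi_j|=\omega$. So $\Omega$ is trapping.

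*Step 3: realizing the field.* Apply Lemma 9 with an accuracy that is at most $\delta$ and small enough for Lemma 5. Initialize at $w_i=\sqrt{2z_i}$ and $\xi=0$.

By Lemma 5, with probability tending to 1 the first $d$ models stay in $W'$. They also satisfy (5) with $\tilde V$ in place of $G$ and $O(\delta)$ in place of $\delta$. By Gronwall's inequality, they track the flow of $\tilde V$ to within $O(\delta+\eta_0)$ on every window of length $\Lambda$. The implied constants depend only on $V$, $W'$ and $\Lambda$. Since $|f_i-w_i^2/2|\le\delta$, choosing $\delta$ small proves the theorem. ∎

**Corollary 10 (Non-Convergence).** *For every $\alpha>1$, there are a scalar instance with $m=2$ and an initialization for which the losses fail to converge, with probability tending to 1 as $\gamma\to\infty$.*

*Proof.* Choose a planar field $V$ as in Theorem 8 with a trapping annulus $U\subset Q$ on which it has no zero, such as a neighborhood of a stable limit cycle. Start in the interior of $U$ and take $\Lambda=2$. For small $\varepsilon$, the losses return to $U$ infinitely often, as in the proof of Lemma 5.

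A limit $z$ would therefore lie in $U$ and satisfy $\|\varphi_T(z)-z\|\le\varepsilon$ for all $T\in[0,2]$. For small $\varepsilon$ this is impossible, since $U$ is compact and contains no zero of $V$. ∎

## VII. Conclusion and Future Directions

We have determined how much FedFairMMFL can lose when clients commit to different tasks. Below $\alpha=2$, its feedback is bounded regardless of the size of the system. Above $\alpha=2$, it can sustain large losses even when all tasks have the same optimal loss.

The bias can be removed by reweighting the updates, as in [3]. It can also be removed by letting clients idle. Take $q_{k,s}=y_s/\max_{k'\in\mathcal K_s}Z_{k'}$. These probabilities sum to at most 1 for each client and give equal weights within each task. The proof of Lemma 2 then shows convergence to the optimum for every $\alpha$.

With plain averaging and independent allocation, idling is in general necessary to keep the weights equal. By the first equality in (2), equal positive weights force $q_{k,s}=q_s$. If no client idles, then $\sum_{s\in A_k}q_s=1$ for every $k$. When the client-task incidence matrix has full column rank, the only solution is the uniform one, $q_s=1/m$.

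Our lower bounds are worst-case constructions. Theorem 6 uses many tasks per client, and Theorem 8 uses a very large spread. Neither predicts failure in the small experiments of [1], which also use accuracy in place of loss. Open directions include the exact inflation for fixed $m$, its optimal dependence on $\kappa$, and recruitment auctions that choose the sets $A_k$ so as to limit the feedback.
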